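\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Obj}{\mathit{Obj}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\META}{\mathtt{META1}}
\newcommand{\MICRO}{\mathtt{MICRO1}}

\title{Tight Approximation Bounds and a Polynomial Planar Case\\ for Meta-Path Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A route is easier to communicate as a sequence of districts, called a meta-path, than as a sequence of road segments. Goerigk, Hartisch, Merten and Sharma showed that it is NP-complete to decide whether one meta-path has cost zero in all given scenarios. We strengthen this theorem to a tight approximation bound for positive costs. If the cost of each edge varies by a factor of at most $\kappa$ between scenarios, one shortest path computation gives a $\kappa$-approximation. We prove that every smaller constant is NP-hard to achieve. This holds on grids with two levels and two nodes per district, even if the algorithm may use $N^{1-\delta}$ meta-paths for $N$ scenarios and competes with a single one. On series-parallel graphs with three districts, we also determine the second-order term of the best ratio up to a factor $N^{\varepsilon}$. In contrast, on planar maps with an acyclic district graph, including directed grids with rectangular districts, we show that a compact linear program is integral. Optimal meta-paths and optimal decision trees of fixed depth can then be found in polynomial time.
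\end{abstract}

\section{Introduction}

\subsection{Motivation}

A driver who is told which districts to cross, and in which order, receives an instruction that is easy to remember and leaves room to react to traffic. \citet{GHMS} call such an instruction a \emph{meta-path}. They place meta-paths in the leaves of a small decision tree, which serves as an interpretable surrogate for a shortest path solver. Training the tree raises the same problem in every leaf: find the meta-path of least total cost over a list of scenarios.

Their Theorem~2 shows that this problem is hard. For costs in $\{0,1\}$, it is NP-complete to decide whether some meta-path has cost zero in every scenario, even if the graph is acyclic. No finite approximation ratio is therefore possible unless $\mathrm{P}=\mathrm{NP}$.

This leaves three questions. First, the conclusion about approximation rests on an optimal value of zero. Travel times are positive and vary within limits, so which ratio can be achieved for such data? Second, a tree has several leaves, so does the hardness persist if several meta-paths may be used? In the instances of their proof, the two meta-paths that encode the all-true and the all-false assignment already serve every scenario at cost zero. Third, is the problem hard on the grids with square districts on which the framework was tested? We answer all three questions.

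\subsection{Related Literature}

\paragraph{Interpretable surrogates.}
\citet{GH} introduced decision trees that map scenarios to solutions. They observed that, for fixed depth and the Laplace criterion, one can enumerate the splits and solve a separate problem in each leaf. \citet{GHMS} replaced solutions by meta-solutions. Besides the theorem above, they proved that in graphs with cycles it is NP-complete to decide whether a given sequence of districts is followed by some simple path. We are not aware of a later improvement of either result. Our main reduction keeps one device from their proof of Theorem~2: a path must change between two levels, and the scenario determines where this is cheap.

\paragraph{Hardness of covering problems.}
\citet{HK} composed label cover with itself recursively to prove polylogarithmic hardness for group Steiner trees. Almost logarithmic hardness for maximizing a submodular function along a path follows from their work, under an assumption stronger than $\mathrm{P}\ne\mathrm{NP}$ \citep{CP,PMZK}. Our Lemma~\ref{lem:chain} is a version of this recursion, with complementary sets in the manner of \citet{LY}. We prove it directly because we need NP-hardness, complete coverage in yes-instances, and a grid layout. Lemma~\ref{lem:hash} is the collision argument behind the leftover hash lemma \citep{ILL}. We use it to amplify a gap, in the spirit of \citet{Zuck}.

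\paragraph{Other related research.}
Two-stage and recoverable shortest path problems are also hard to approximate \citep{GKZ,JKZ}. There, the first stage selects edges rather than districts. Our positive result uses the classical description of planar flows by face potentials \citep{Hassin,KNK}. The drawings to which it applies are studied under the names clustered planarity with pipes and weak embeddings \citep{AD,AFT}.

\subsection{Contribution and Structure}

Our main result is Theorem~\ref{th:main}. Like the reduction of \citet{GHMS}, it uses acyclic graphs whose districts have at most two nodes, and it implies their Theorem~2. Let $N$ be the number of scenarios, and let $\kappa$ bound the factor by which the cost of an edge varies between scenarios. We obtain the following.

\begin{itemize}
\item[(i)] For positive costs, the best constant approximation ratio is exactly $\kappa$, unless $\mathrm{P}=\mathrm{NP}$. The lower bound applies even to trees with $N^{1-\delta}$ leaves that are compared with the best single meta-path (Corollary~\ref{cor:main} and Theorem~\ref{th:approx}).
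\item[(ii)] For costs in $\{0,1\}$, it is NP-hard to improve on the best fixed path by any constant fraction. This holds even if one meta-path has cost zero and $N^{1-\delta}$ meta-paths may be used (Corollary~\ref{cor:main}).
\item[(iii)] On acyclic graphs, the ratio $\kappa-(\kappa-1)k/N$ can be achieved for every fixed $k$. With $N^{\varepsilon}$ in place of $k$, this becomes NP-hard on series-parallel graphs with three districts (Theorems~\ref{th:sp} and~\ref{th:approx}).
\item[(iv)] On planar maps with an acyclic district graph, the problem is solvable in polynomial time for any number of scenarios (Theorem~\ref{th:planar}). This covers the synthetic shortest path instances of \citet{GHMS}.
\end{itemize}

Section~\ref{sec:framework} fixes the setting, and Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:models} presents the linear programming model for planar maps. Section~\ref{sec:heur} gives the heuristics that match the lower bounds, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:nec} examines the assumptions of the planar result. We write $[n]=\{1,\ldots,n\}$ and denote the field of prime order $q$ by $\F_q$.

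\section{The Framework}\label{sec:framework}

An instance consists of a directed graph $G=(V,E)$, distinct nodes $s,t$ such that $t$ is reachable from $s$, a district $f(v)$ for each node $v$, and scenarios $\bm{c}^1,\ldots,\bm{c}^N\in\mathbb{Q}_{\ge0}^E$. All paths are simple. The \emph{meta-path} of an $s$-$t$-path is the sequence of the districts of its nodes, with consecutive repetitions merged. We only consider sequences that arise in this way, and we do not limit their length. The cost of a meta-path $\sigma$ in scenario $j$ is
\[
C_j(\sigma)=\min\{c^j(P): P \text{ is an $s$-$t$-path with meta-path } \sigma\}.
\]

A \emph{rule with $K$ meta-paths} is a list $(\sigma_1,\ldots,\sigma_N)$ of meta-paths with at most $K$ distinct entries. Its value under the Laplace criterion is $\Obj=\sum_{j\in[N]}C_j(\sigma_j)$. Every decision tree with $K$ leaves induces such a rule, whatever features it queries.

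Following \citet{GHMS}, we use three reference values:
\[
\OPT=\sum_{j\in[N]}\min_P c^j(P),\qquad
\META=\min_\sigma\sum_{j\in[N]}C_j(\sigma),\qquad
\MICRO=\min_P\sum_{j\in[N]}c^j(P).
\]
They satisfy $\OPT\le\META\le\MICRO$. The first and the last are found by shortest path computations. An instance has \emph{spread} at most $\kappa$ if $c^j_e\le\kappa\, c^i_e$ for all $e\in E$ and $i,j\in[N]$.

A \emph{two-level grid} has nodes $(x,y,z)$ with $x,y\in\{0,\ldots,n\}$ and level $z\in\{0,1\}$. \emph{Roads} lead from $(x,y,z)$ to $(x+1,y,z)$ and to $(x,y+1,z)$ whenever these nodes exist. The two nodes at position $(x,y)$ form a district. They are joined by one edge, called a \emph{ramp}, which points either up or down. We set $s=(0,0,0)$ and $t=(n,n,0)$. This graph is acyclic, and its meta-paths are the monotone lattice paths from $(0,0)$ to $(n,n)$.

\section{Hardness Results}\label{sec:hard}

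\subsection{Two-Level Grids}

\begin{theorem}\label{th:main}
Fix $\varepsilon\in(0,1)$ and rationals $0\le\alpha<\beta$. Given a two-level grid and $N$ scenarios in $\{0,\alpha,\beta\}^E$, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] Some meta-path $\sigma$ has $C_j(\sigma)=\alpha N$ in every scenario $j$.
\item[No:] For every meta-path $\sigma$, fewer than $N^\varepsilon$ scenarios $j$ have $C_j(\sigma)\le(\beta-\varepsilon(\beta-\alpha))N$.
\end{description}
This holds even if $N$ exceeds any prescribed constant, some $s$-$t$-path costs $\beta N$ in every scenario, and each edge either always has cost zero or always has cost in $\{\alpha,\beta\}$.
\end{theorem}

The proof uses two lemmas. The first concerns the following \emph{chain cover} problem. We are given a finite set $U$ and $p$ items. Item $i$ covers a set $S_i\subseteq U$ and has a position $(x_i,y_i)\in[p]^2$. The $x_i$ are pairwise distinct, and so are the $y_i$. A \emph{chain} is a set of items that the two coordinates order in the same way. Chains are exactly the sets of items that lie on a common monotone lattice path.

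\begin{lemma}\label{lem:chain}
For every fixed $\gamma\in(0,1)$, it is NP-hard to distinguish whether some chain covers $U$ or every chain covers at most $\gamma|U|$ elements.
\end{lemma}

\begin{proof}
We reduce from label cover. An instance is a bipartite multigraph with node set $Y=Y_1\cup Y_2$, edge set $\mathcal{E}\neq\emptyset$, and a map $\psi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $\lambda:Y\to\Sigma$ satisfies $e=(u,v)$, where $u\in Y_1$ and $v\in Y_2$, if $\psi_e(\lambda(u))=\lambda(v)$. For every $\eta\in(0,1)$, there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies at most an $\eta$-fraction of them \citep{ALMSS,Raz}.

Define $z_0=0$ and $z_h=((1+z_{h-1})/2)^2$. These numbers lie in $[0,1]$ and satisfy $z_h-z_{h-1}=(1-z_{h-1})^2/4$, so they converge to one. Fix $h^*$ with $z_{h^*}\ge1-\gamma/2$, and let $\eta=4^{-h^*}\gamma/2$.

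\emph{Construction.} Let $\Omega=\mathcal{E}\times2^\Sigma$. A pair $(w,a)\in Y\times\Sigma$ \emph{hits} $(e,T)\in\Omega$, where $e=(u,v)$, if
\[
w=u \text{ and } \psi_e(a)\in T, \qquad\text{or}\qquad w=v \text{ and } a\notin T.
\]
The instance of depth $h$ has ground set $\Omega^h$ and item set $(Y\times\Sigma)^h$. An item covers an element if it hits it in each of the $h$ components.

Fix linear orders on $Y$ and $\Sigma$. The first coordinate of an item $(w_1,a_1,\ldots,w_h,a_h)$ is its rank in lexicographic order. The second is its lexicographic rank after the order on $\Sigma$ has been reversed. Thus a set of items is a chain if and only if any two of its members first differ in an entry from $Y$. The reduction outputs the instance of depth $h^*$. Its size is polynomial because $h^*$ and $\Sigma$ are fixed.

\emph{Yes-instances.} Let $\lambda$ satisfy all edges. The items with $a_i=\lambda(w_i)$ for all $i$ form a chain. A pair $(e,T)$ with $e=(u,v)$ is hit by $(u,\lambda(u))$ if $\lambda(v)\in T$, and by $(v,\lambda(v))$ otherwise. Hence this chain covers every element.

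\emph{No-instances.} Suppose that no labeling satisfies more than an $\eta$-fraction of the edges. We claim that, for all integers $h,d\ge0$, any $d$ chains of depth $h$ together leave uncovered a fraction of at least
\begin{equation}\label{eq:claim}
z_h^{\,d}-(4^h-1)\,d^2\eta
\end{equation}
of the elements. The chains may be empty or equal, and $0^0=1$. For $h=h^*$ and $d=1$, the bound is at least $1-\gamma$, so the claim proves the lemma.

We use induction on $h$. For $h=0$, the bound is one if $d=0$ and zero otherwise, so it holds. Let $h\ge1$, and let $R_1,\ldots,R_d$ be chains. All items of $R_i$ that start with node $w$ have the same first label. Call it $\lambda_i(w)$, choosing it arbitrarily if there is no such item. Deleting the first pair from these items leaves a chain $R_{i,w}$ of depth $h-1$.

Consider an element whose first component is $(e,T)$, with $e=(u,v)$. It is covered if and only if its remaining components are covered by a chain $R_{i,w}$ for which $(w,\lambda_i(w))$ hits $(e,T)$. The number of these chains is
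\[
\nu(e,T)=|\{i:\psi_e(\lambda_i(u))\in T\}|+|\{i:\lambda_i(v)\notin T\}|\le2d.
\]
Write $z=z_{h-1}$, and choose $(e,T)$ uniformly. By induction, the uncovered fraction is at least
\begin{equation}\label{eq:step}
\Ex\big[z^{\nu(e,T)}\big]-(4^{h-1}-1)\,4d^2\eta.
\end{equation}

Call $e=(u,v)$ \emph{clean} if $\psi_e(\lambda_i(u))\ne\lambda_{i'}(v)$ for all $i,i'\in[d]$. For each pair $i,i'$, the labeling that uses $\lambda_i$ on $Y_1$ and $\lambda_{i'}$ on $Y_2$ satisfies at most an $\eta$-fraction of the edges. So at most a $d^2\eta$-fraction of the edges are not clean.

Fix a clean edge. Let $m_a$ count the occurrences of $a\in\Sigma$ among the $2d$ labels $\psi_e(\lambda_i(u))$ and $\lambda_i(v)$. No label occurs in both groups. Therefore $\nu(e,T)=\sum_a m_a\xi_a$, where $\xi_a$ is the indicator of either $a\in T$ or $a\notin T$. For uniform $T$, the $\xi_a$ are independent fair bits. Convexity gives
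\[
\Ex_T\big[z^{\nu(e,T)}\big]=\prod_{a\in\Sigma}\frac{1+z^{m_a}}{2}
\ge\prod_{a\in\Sigma}\Big(\frac{1+z}{2}\Big)^{m_a}
=\Big(\frac{1+z}{2}\Big)^{2d}=z_h^{\,d}.
\]
The expectation in \eqref{eq:step} is thus at least $z_h^{\,d}-d^2\eta$. Hence \eqref{eq:step} is at least $z_h^{\,d}-(4^h-3)d^2\eta$, which implies \eqref{eq:claim}.
\end{proof}

The second lemma lets us pass from a small fraction of the scenarios to $N^\varepsilon$ scenarios.

\begin{lemma}\label{lem:hash}
For each $r\in\F_q^k$, let $W_r\subseteq\F_q$ have at most $w$ elements. Let $J\subseteq\F_q^k$ be nonempty, and let $\theta\ge0$. If each $j\in J$ satisfies $r^\top j\in W_r$ for at least a $\theta$-fraction of all $r$, then
\[
\theta^2\le w\Big(\frac1{|J|}+\frac1q\Big).
\]
\end{lemma}

\begin{proof}
Let $p_r(b)$ be the fraction of $j\in J$ with $r^\top j=b$. For uniform $r$, the Cauchy--Schwarz inequality gives
\[
\theta^2\le\Big(\Ex_r\sum_{b\in W_r}p_r(b)\Big)^2\le w\,\Ex_r\sum_{b\in\F_q}p_r(b)^2.
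\]
The last expectation is the probability that $r^\top j=r^\top j'$ for independent uniform $r\in\F_q^k$ and $j,j'\in J$. We have $j=j'$ with probability $1/|J|$. For $j\ne j'$, the equation holds with probability $1/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take an instance from Lemma~\ref{lem:chain} with $\gamma=\varepsilon^2/5$. By copying all elements equally often, we may assume that $|U|$ exceeds any given constant. Choose a prime $q$ with $|U|\le q\le2|U|$, and a map $\rho:\F_q\to U$ that takes each value at most twice. Let $k=\lceil1/\varepsilon\rceil$ and $N=q^k$. We index the scenarios by $j\in\F_q^k$, and we also list the vectors of $\F_q^k$ as $r_0,\ldots,r_{N-1}$.

\emph{Construction.} Set $\ell=p+1$ and $n=N\ell$. A district $(x,y)$ of the two-level grid is a \emph{checkpoint} if $2\ell$ divides $x+y$. Ramps point down at checkpoints and up elsewhere. For $g\in\{0,\ldots,N-1\}$, \emph{stage} $g$ is the part of the grid between the checkpoint lines $x+y=2g\ell$ and $x+y=2(g+1)\ell$. It contains a copy of each item $i$ in district $(g\ell+x_i,g\ell+y_i)$, which lies strictly between these lines. Scenario $j$ has the following costs.
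\begin{itemize}
\item Roads that leave a checkpoint on level $1$, and roads that enter a checkpoint on level $0$, cost $\beta$.
\item All other roads and all downward ramps cost zero.
\item The ramp at the copy of item $i$ in stage $g$ costs $\alpha$ if $\rho(r_g^\top j)\in S_i$. All other upward ramps cost $\beta$.
\end{itemize}
The instance has polynomial size. A path that stays on level $0$ costs $\beta N$ in every scenario, so the additional properties in the theorem hold.

\emph{Cost of a meta-path.} Fix $\sigma$. The items whose copies it visits in stage $g$ form a chain. Let $U_g\subseteq U$ be the set covered by this chain, and let $W_{r_g}=\rho^{-1}(U_g)$.

Consider a path that follows $\sigma$ through stage $g$. Either it uses a road of cost $\beta$, or its first road is on level $0$ and its last road is on level $1$. In the latter case, it uses an upward ramp of this stage. So it pays at least $\alpha$ in the stage, and at least $\beta$ unless $r_g^\top j\in W_{r_g}$. These bounds are attained simultaneously by the path that starts each stage on level $0$, takes the cheapest upward ramp along $\sigma$, and descends at the next checkpoint. Hence
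\begin{equation}\label{eq:cost}
C_j(\sigma)=\beta N-(\beta-\alpha)\,\big|\{g: r_g^\top j\in W_{r_g}\}\big|.
\end{equation}

\emph{The two cases.} Suppose that a chain covers $U$. Let $\sigma$ pass through all districts $(g\ell,g\ell)$ and visit the copy of this chain in every stage. Then every $W_{r_g}$ equals $\F_q$, and $C_j(\sigma)=\alpha N$ for all $j$.

Suppose instead that every chain covers at most $\gamma|U|$ elements, and let $\sigma$ be arbitrary. Then $|W_{r_g}|\le2\gamma q$ for all $g$. Let $J$ be the set of scenarios with $C_j(\sigma)\le(\beta-\varepsilon(\beta-\alpha))N$. By \eqref{eq:cost}, each $j\in J$ has $r_g^\top j\in W_{r_g}$ in at least $\varepsilon N$ stages. If $|J|\ge q$, Lemma~\ref{lem:hash} gives $\varepsilon^2\le4\gamma$, a contradiction. Thus $|J|<q\le N^\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $\delta\in(0,1)$ and a rational $\kappa>1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm that returns a rule with at most $N^{1-\delta}$ meta-paths has either of the following guarantees on two-level grids.
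\begin{itemize}
\item[(a)] $\Obj\le(\kappa-\delta)\,\META$ whenever all costs are positive and the spread is at most $\kappa$.
\item[(b)] $\Obj\le(1-\delta)\,\MICRO$ whenever all costs are in $\{0,1\}$ and $\META=0<\MICRO$.
\end{itemize}
\end{corollary}

\begin{proof}
Choose a rational $\varepsilon\in(0,\delta/2)$ with $(\kappa-\delta)(1+\varepsilon)<(1-\varepsilon)^2\kappa$. Note that also $1-\delta<(1-\varepsilon)^2$. Apply Theorem~\ref{th:main} with $N$ so large that $N^{-\delta/2}\le\varepsilon$. In a no-instance, any permitted rule has cost above $(1-\varepsilon)\beta N$ in all but at most $N^{1-\delta}N^\varepsilon\le\varepsilon N$ scenarios. Therefore
\begin{equation}\label{eq:no}
\Obj\ge(1-\varepsilon)^2\beta N^2.
\end{equation}
Rules can be evaluated in polynomial time by \eqref{eq:cost}. It thus suffices to show that either guarantee yields a rule violating \eqref{eq:no} on yes-instances.

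For (a), take $\alpha=1$ and $\beta=\kappa$, and run the algorithm after adding $\varepsilon/|E|$ to every cost. The new costs are positive and have spread at most $\kappa$. In a yes-instance, they give $\META\le(1+\varepsilon)N^2$. The returned rule then has value below $(1-\varepsilon)^2\kappa N^2$, also under the original costs.

For (b), take $\alpha=0$ and $\beta=1$, so that $\MICRO\le N^2$. If $\MICRO=0$, the meta-path of the best single path violates \eqref{eq:no}. Otherwise, in a yes-instance, the algorithm returns a rule of value at most $(1-\delta)N^2<(1-\varepsilon)^2N^2$.
\end{proof}

\citet{GHMS} measure quality by the scaled objective $(\MICRO-\Obj)/(\MICRO-\OPT)$. By part~(b), no positive constant can be guaranteed on this scale, even when a single meta-path attains the value one.

\subsection{Series-Parallel Graphs with Three Districts}

We next bound the number of districts instead of their size. This also gives a finer gap. A \emph{series-parallel} graph is built from single directed edges by series and parallel composition, and is therefore acyclic.

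\begin{theorem}\label{th:sp}
Fix $\varepsilon\in(0,1)$ and rationals $0\le\alpha<\beta$. Consider series-parallel graphs with three districts in which all $s$-$t$-paths have the same number $\Lambda$ of edges. Given such a graph and $N$ scenarios in $\{\alpha,\beta\}^E$, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] Some meta-path costs $\alpha\Lambda$ in every scenario.
\item[No:] Every meta-path costs $\beta\Lambda$ in all but fewer than $N^\varepsilon$ scenarios.
\end{description}
In particular, for costs in $\{1,\kappa\}$ with a fixed rational $\kappa>1$, it is NP-hard to approximate the best meta-path within a factor of $\kappa-(\kappa-1)N^{\varepsilon}/N$.
\end{theorem}

\begin{proof}
Let a 3SAT formula with $n$ variables and $m$ clauses be given. Choose a prime $q$ with $m\le q\le2m$. Repeating clauses if necessary, index the clauses by $\F_q$. Let $k=\lceil2/\varepsilon\rceil$ and $N=q^k$. As before, index the scenarios by $\F_q^k=\{r_0,\ldots,r_{N-1}\}$.

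\emph{Construction.} Let $L=nN$. We first use districts $D_0,\ldots,D_L$. A \emph{link} for position $i\in[L]$ joins a node in $D_{i-1}$ to a node in $D_i$ by two parallel routes of three edges each. The nodes of route $0$ lie in $D_{i-1},D_{i-1},D_i,D_i$. Those of route $1$ lie in $D_{i-1},D_i,D_{i-1},D_i$. The route taken at position $gn+v$, where $0\le g<N$ and $v\in[n]$, encodes the value of variable $v$ in stage $g$.

For a stage $g$ and a literal, a \emph{strand} is a series composition of new links for positions $gn+1,\ldots,gn+n$, from which we delete the one route that makes the literal false. The \emph{block} $(j,g)$ is the parallel composition of new strands for stage $g$, one for each literal of clause $r_g^\top j$. \emph{Branch} $j$ is the series composition of the blocks $(j,0),\ldots,(j,N-1)$. Finally, $G$ is the parallel composition of all branches. It has polynomial size, and $\Lambda=3L$. In scenario $j$, the edges of branch $j$ cost $\alpha$ and all other edges cost $\beta$.

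An $s$-$t$-path chooses one route for each position, and so encodes one truth assignment for each stage. Its meta-path returns from $D_i$ to $D_{i-1}$ exactly when it takes route $1$ at position $i$. Hence two paths have the same meta-path if and only if they encode the same assignments.

Now merge districts whose indices agree modulo three. Every change of district alters the index by $+1$ or $-1$, and these steps are nonzero and distinct modulo three. The old meta-path can therefore be recovered from the new one, and the equivalence above is preserved.

\emph{The two cases.} A meta-path can be followed in branch $j$ if and only if, for every $g$, its assignment in stage $g$ satisfies clause $r_g^\top j$. In that case it costs $\alpha\Lambda$ in scenario $j$. Otherwise it costs $\beta\Lambda$.

If the formula is satisfiable, using a satisfying assignment in each stage gives cost $\alpha\Lambda$ in all scenarios. If it is not, fix a meta-path, and let $W_{r_g}$ be the set of clauses satisfied in stage $g$. Then $|W_{r_g}|\le q-1$. Let $J$ be the set of scenarios of cost $\alpha\Lambda$. If $J$ is nonempty, Lemma~\ref{lem:hash} with $\theta=1$ gives $1\le(q-1)(1/|J|+1/q)$. Thus $|J|\le q(q-1)<N^\varepsilon$.

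For $\alpha=1$ and $\beta=\kappa$, we get $\META=\Lambda N$ in a yes-instance and $\META>\Lambda(\kappa N-(\kappa-1)N^\varepsilon)$ in a no-instance. This proves the last statement.
\end{proof}

Three districts is the least number for which hardness can occur on acyclic graphs. With two districts, a meta-path is determined by its length, and each of the at most $|V|$ candidates can be evaluated by dynamic programming.

\section{Models}\label{sec:models}

We now show that the hardness disappears on grids with one level, and more generally on a class of planar instances.

\subsection{A Linear Program for Planar Maps}

The \emph{district graph} $H$ has one node per district. It has an arc $a=(A,B)$, for $A\ne B$, if the set $E_a$ of edges from district $A$ to district $B$ is nonempty.

A \emph{map} of an instance is a drawing of $G$ in the plane of the following form. The districts are represented by pairwise disjoint closed discs. Some pairs of discs are joined by \emph{corridors}, which are pairwise disjoint closed strips that meet the discs only at their two ends. The nodes and internal edges of a district lie in the interior of its disc. An edge between two districts runs from the first disc, once through a single corridor without touching its sides, into the second disc. We consider three conditions:
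\begin{itemize}
\item[(M1)] No two edges cross.
\item[(M2)] Any two discs are joined by at most one corridor.
\item[(M3)] The district graph is acyclic.
\end{itemize}
Districts may be of any size, may contain directed cycles, and need not induce connected subgraphs. The positions of $s$ and $t$ are arbitrary. For example, take a grid whose edges point north and east, and cut it into districts by horizontal and vertical lines. Slightly shrinking the rectangles gives the discs of a map that satisfies all three conditions.

Let $\mathcal{P}\subseteq\mathbb{R}^E_{\ge0}$ be the set of $s$-$t$-flows of value one. Our model chooses a flow for each scenario and requires that all flows agree on $H$:
\begin{equation}\label{eq:lp}
\begin{aligned}
\min\ & \sum_{j\in[N]}(\bm{c}^j)^\top\bm{x}^j\\
\text{s.t. } & \sum_{e\in E_a}x^j_e=\sum_{e\in E_a}x^1_e && \forall j\in[N],\ a\in E(H)\\
& \bm{x}^j\in\mathcal{P} && \forall j\in[N].
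\end{aligned}
\end{equation}

\begin{theorem}\label{th:planar}
If an instance has a map satisfying (M1)--(M3), then all vertices of the feasible region of \eqref{eq:lp} are integral, and the optimal value is $\META$. An optimal meta-path can be found in polynomial time, even if the map is not given.
\end{theorem}

\begin{proof}
Delete all corridors that contain no edge. By (M2) and (M3), the remaining corridors correspond one-to-one to the arcs of $H$, and all edges in a corridor run in the same direction.

\emph{Face potentials.} By (M1), $G$ is a plane graph. For a real function $\pi$ on its faces, define
\[
(\partial\pi)_e=\pi(\text{face to the left of } e)-\pi(\text{face to the right of } e).
\]
These differences telescope around every node, so $\partial\pi$ is a circulation, possibly with negative entries. Conversely, every such circulation equals $\partial\pi$ for some $\pi$ that vanishes on the outer face. Indeed, it is a linear combination of signed incidence vectors of undirected cycles, and for a cycle we can take plus or minus the indicator of the faces inside it.

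Call the components of the complement of all discs and corridors \emph{gaps}. Each gap lies in one face of $G$. Call a face \emph{shared} if it contains a gap. For an arc $a$ of $H$, let $F_a^+$ and $F_a^-$ be the faces containing the gaps to the left and to the right of its corridor. Crossing the corridor from left to right, we cross each edge of $E_a$ once, from its left to its right. Hence
\begin{equation}\label{eq:telescope}
\sum_{e\in E_a}(\partial\pi)_e=\pi(F_a^+)-\pi(F_a^-).
\end{equation}

\emph{Integrality.} Let $\bm{x}^0$ be the incidence vector of any $s$-$t$-path. Let $\Pi$ be the set of all $(\pi^1,\ldots,\pi^N)$ such that, for every $j\in[N]$,
\[
\bm{x}^0+\partial\pi^j\ge\bm{0},\qquad
\pi^j(\text{outer face})=0,\qquad
\pi^j(F)=\pi^1(F)\ \text{ for all shared faces } F.
\]
Each row of this system has at most one entry $+1$, at most one entry $-1$, and zeros otherwise. The matrix is thus totally unimodular. Since the right-hand side is integral, $\Pi$ is the convex hull of its integer points \citep[Theorem~19.1]{Schrijver}.

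We claim that the feasible region of \eqref{eq:lp} is the image of $\Pi$ under $\bm{x}^j=\bm{x}^0+\partial\pi^j$. Every point of the image is feasible by \eqref{eq:telescope}. Conversely, take a feasible point, and write $\bm{x}^j-\bm{x}^0=\partial\pi^j$ with $\pi^j$ vanishing on the outer face. By \eqref{eq:telescope}, the function $\pi^j-\pi^1$ has the same value on the two sides of every corridor. The gaps are the faces of the plane drawing of $H$ given by the discs and corridors, and the dual of a plane graph is connected. Therefore $\pi^j-\pi^1$ has the same value on all shared faces. This value is zero, because the outer face is shared. The claim follows.

The affine map above takes integer points to integer points. So the feasible region of \eqref{eq:lp} is a convex hull of integer points, and its vertices are integral.

\emph{Recovering the meta-path.} By (M3), every meta-path is a path in $H$. A path of $G$ that follows it uses exactly one edge of $E_a$ for each of its arcs $a$, and no other edge between districts. Taking a cheapest such path in each scenario gives a feasible point. Thus the optimal value of \eqref{eq:lp} is at most $\META$.

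The program is feasible and has nonnegative variables and costs, so an optimal vertex exists and can be computed in polynomial time. At this vertex, the numbers $\sum_{e\in E_a}x^1_e$ form a nonnegative integral unit flow from $f(s)$ to $f(t)$ in $H$, or a circulation if $f(s)=f(t)$. As $H$ is acyclic, they form the incidence vector of a single path $\sigma$, which has no arcs in the second case. The support of each $\bm{x}^j$ contains an $s$-$t$-path $P_j$, and integrality gives $c^j(P_j)\le(\bm{c}^j)^\top\bm{x}^j$. The meta-path of $P_j$ uses only arcs of $\sigma$, and therefore equals $\sigma$. Hence $\sum_jC_j(\sigma)$ is at most the optimal value of \eqref{eq:lp}, and $\sigma$ is optimal.
\end{proof}

\subsection{Decision Trees}

Suppose that each scenario comes with $F_I$ rational instance features, and that each inner node of a binary decision tree compares one feature with a threshold. The enumeration argument of \citet{GH} extends Theorem~\ref{th:planar} to such trees.

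\begin{corollary}
For every fixed $Q$, an optimal decision tree of depth at most $Q$ with meta-paths in its leaves can be found in polynomial time on instances that have a map satisfying (M1)--(M3).
\end{corollary}

\begin{proof}
A query can split the scenarios in at most $F_I(N+1)$ ways. It therefore suffices to try $(F_I(N+1))^{2^Q-1}$ choices of queries. For each choice, the objective is a sum over the leaves. We apply Theorem~\ref{th:planar} to the scenarios reaching each leaf, and place an arbitrary meta-path in any leaf that no scenario reaches.
\end{proof}

\section{Heuristics}\label{sec:heur}

Two elementary heuristics match the lower bounds of Section~\ref{sec:hard}. The first ignores the districts. The second treats a few scenarios exactly, using the standard product construction for automata, and gives all other scenarios a common path.

\begin{theorem}\label{th:approx}
Let the spread be at most $\kappa$. Meta-paths with the following guarantees can be found in polynomial time.
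\begin{itemize}
\item[(a)] On any graph, $\Obj\le\kappa\,\OPT\le\kappa\,\META$.
\item[(b)] On acyclic graphs, $\Obj\le(\kappa-(\kappa-1)k/N)\,\META$, for every fixed integer $k\ge1$ and all $N\ge k$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), let $\underline{c}_e=\min_j c^j_e$, and return the meta-path of a shortest path $P$ for these costs. For every scenario $j$ and every $s$-$t$-path $P'$, we have $c^j(P)\le\kappa\,\underline{c}(P)\le\kappa\,\underline{c}(P')\le\kappa\, c^j(P')$.

For (b), we first solve the problem exactly for a fixed number of scenarios. Use one token per scenario. A state places all tokens on nodes of one common district. A move either advances one token along an edge inside this district, or advances all tokens along edges into one other district. Each token pays for its edge in its own scenario. Since $G$ is acyclic, a sequence of moves from $(s,\ldots,s)$ to $(t,\ldots,t)$ yields simple paths with a common meta-path. Conversely, any such tuple of paths can be traversed by these moves. A shortest path in the state graph, which has polynomial size, thus gives an optimal meta-path. This settles the case $N=k$.

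Let $N>k$. For each $J\subseteq[N]$ of size $k$, solve the instance consisting of the scenarios in $J$ and the additional scenario $\sum_{j\notin J}\bm{c}^j$. Return the meta-path with the least value found. The value of a meta-path in any of these instances is at least its true objective value.

Let $\sigma^*$ be optimal for the original instance, and let $J$ contain $k$ scenarios with the largest costs $C_j(\sigma^*)$. Choose $i\notin J$ with least $C_i(\sigma^*)$, and let $P_i$ attain this cost. Then
\[
\sum_{j\notin J}c^j(P_i)\le\kappa(N-k)\,C_i(\sigma^*)\le\kappa\sum_{j\notin J}C_j(\sigma^*).
\]
The value of $\sigma^*$ in the instance for $J$ is therefore at most
\[
\kappa\,\META-(\kappa-1)\sum_{j\in J}C_j(\sigma^*)\le\Big(\kappa-(\kappa-1)\frac kN\Big)\META.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}

Meta-paths can perform much better than fixed paths, and our results show that the layout of the network determines whether this advantage can be found efficiently. On two-level grids, no constant ratio below that of one fixed path can be guaranteed unless $\mathrm{P}=\mathrm{NP}$, even with a very large tree. On directed grids with one level and rectangular districts, a linear program finds the best meta-path, and optimal trees of fixed depth can be computed in polynomial time.

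Some questions remain. Our hard grids contain many crossings, and we do not know the complexity when the number of crossings is fixed. In addition, many real borders can be crossed in both directions. Theorem~\ref{th:planar} then applies once an acyclic orientation of the borders has been chosen. It would be useful to know how hard it is to choose the best one.

\appendix

\section{The Necessity of the Conditions on the Map}\label{app:nec}

\begin{theorem}
For each of the conditions (M1)--(M3), consider acyclic graphs with a map satisfying the other two. On these instances, it is NP-complete to decide whether $\META=0$ for costs in $\{0,1\}$.
\end{theorem}

\begin{proof}
One path per scenario is a certificate, so the problem is in NP.

\emph{Without (M1).} The district graph of a two-level grid is an acyclic plane grid. Drawing both levels through the same discs and corridors gives a map satisfying (M2) and (M3). Apply Theorem~\ref{th:main} with $\alpha=0$ and $\beta=1$.

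\emph{Without (M3).} Use the instance of Theorem~\ref{th:sp} with $\alpha=0$ and $\beta=1$, before the districts are merged. Draw it from left to right without crossings, so that each route for position $i$ runs from the line $x=i-1$ to the line $x=i$ and crosses $x=i-\frac12$ once. Within a thin neighborhood, bend each route $1$ so that it crosses this middle line three times. Place the inner nodes on the sides required by their districts. Now $D_i$ lies in the vertical strip $|x-i|<\frac12$. Truncating and slightly shrinking these strips gives the discs, and the spaces between consecutive discs are the corridors. Conditions (M1) and (M2) hold.

\emph{Without (M2).} Take a 3SAT formula with $n$ variables, and let $L=2n$. Number the literals so that $2v-1$ and $2v$ are the two literals of variable $v$. Create districts $A_i=\{a_i^1,a_i^2\}$ for $0\le i\le L$ and $B_i=\{b_i^1,b_i^2\}$ for $i\in[L]$. Each district contains a \emph{rung} from its first node to its second. For each \emph{rail} $z\in\{1,2\}$ and each $i\in[L]$, add the edges $(a_{i-1}^z,b_i^z)$ and $(b_i^z,a_i^z)$, and the bypass $(a_{i-1}^z,a_i^z)$. Set $s=a_0^1$ and $t=a_L^2$.

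Draw this graph as a ladder, with the bypasses of rail $1$ above it and those of rail $2$ below it. This gives a map satisfying (M1) and (M3), with two corridors between $A_{i-1}$ and $A_i$. The meta-paths correspond to the sets $X\subseteq[L]$ of indices $i$ for which $B_i$ is visited. Every $s$-$t$-path uses exactly one rung.

For each clause, create a scenario in which the rungs of the districts $B_i$ of its literals cost zero, all other rungs cost one, and all remaining edges cost zero. A meta-path has cost zero in this scenario if and only if $X$ contains a literal of the clause.

For each variable $v$, create a scenario in which the edges $(a_{2v-2}^1,b_{2v-1}^1)$ and $(a_{2v-1}^2,b_{2v}^2)$ cost one, as do all rungs except those of $A_0$ and $A_L$. All remaining edges cost zero. A path of cost zero must use the same rail all the way from $A_0$ to $A_L$. Rail $1$ has cost zero exactly if $2v-1\notin X$, and rail $2$ exactly if $2v\notin X$.

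Thus $\META=0$ if and only if some set of literals meets every clause and contains no complementary pair, that is, if and only if the formula is satisfiable.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Akitaya et al.(2017)]{AFT}
H.~A. Akitaya, R.~Fulek, and C.~D. T\'oth. Recognizing weak embeddings of graphs. arXiv:1709.09209, 2017.

\bibitem[Angelini and Da~Lozzo(2016)]{AD}
P.~Angelini and G.~Da~Lozzo. Clustered planarity with pipes. arXiv:1609.09679, 2016.

\bibitem[Arora et al.(1998)]{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3), 1998.

\bibitem[Chekuri and P\'al(2005)]{CP}
C.~Chekuri and M.~P\'al. A recursive greedy algorithm for walks in directed graphs. In \emph{Proceedings of FOCS}, 2005.

\bibitem[Goerigk and Hartisch(2023)]{GH}
M.~Goerigk and M.~Hartisch. A framework for inherently interpretable optimization models. \emph{European Journal of Operational Research}, 310(3), 2023.

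\bibitem[Goerigk et al.(2024)]{GHMS}
M.~Goerigk, M.~Hartisch, S.~Merten, and K.~Sharma. Feature-based interpretable surrogates for optimization. arXiv:2409.01869, 2024.

\bibitem[Goerigk et al.(2018)]{GKZ}
M.~Goerigk, A.~Kasperski, and P.~Zieli\'nski. Two-stage combinatorial optimization problems under risk. arXiv:1812.07826, 2018.

\bibitem[Halperin and Krauthgamer(2003)]{HK}
E.~Halperin and R.~Krauthgamer. Polylogarithmic inapproximability. In \emph{Proceedings of STOC}, 2003.

\bibitem[Hassin(1981)]{Hassin}
R.~Hassin. Maximum flow in $(s,t)$ planar networks. \emph{Information Processing Letters}, 13(3), 1981.

\bibitem[Impagliazzo et al.(1989)]{ILL}
R.~Impagliazzo, L.~A. Levin, and M.~Luby. Pseudo-random generation from one-way functions. In \emph{Proceedings of STOC}, 1989.

\bibitem[Jackiewicz et al.(2024)]{JKZ}
M.~Jackiewicz, A.~Kasperski, and P.~Zieli\'nski. Computational complexity of the recoverable robust shortest path problem in acyclic digraphs under interval budgeted uncertainty. arXiv:2410.09425, 2024.

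\bibitem[Khuller et al.(1993)]{KNK}
S.~Khuller, J.~Naor, and P.~Klein. The lattice structure of flow in planar graphs. \emph{SIAM Journal on Discrete Mathematics}, 6(3), 1993.

\bibitem[Lund and Yannakakis(1994)]{LY}
C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{Journal of the ACM}, 41(5), 1994.

\bibitem[Prajapat et al.(2024)]{PMZK}
M.~Prajapat, M.~Mutn\'y, M.~N. Zeilinger, and A.~Krause. Submodular reinforcement learning. In \emph{Proceedings of ICLR}, 2024. arXiv:2307.13372.

\bibitem[Raz(1998)]{Raz}
R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27(3), 1998.

\bibitem[Schrijver(1986)]{Schrijver}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[Zuckerman(2007)]{Zuck}
D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing}, 3, 2007.

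\end{thebibliography}

\end{document}
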